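# Distribution Redundancy of Wide Lines in Reduced Cutset Coding of the Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced Cutset Coding encodes a line of $n$ rows of a Markov random field with a moment-matching reduced model. We ask how this model and its redundancy behave when the line is wide. The source is the homogeneous zero-field ferromagnetic Ising model on the square lattice, and $D_n$ is the distribution redundancy, in nats per column, of an infinitely long line. We show that at every temperature the moment-matching parameters are positive and $D_n$ has a positive limit $D_\infty$. Away from the critical temperature the convergence is exponential. At the critical temperature,
$$D_n=D_\infty+\frac{\pi}{48n}+O\Big(\frac1{n\log n}\Big),$$
so the gain from widening a line is governed by the central charge $1/2$. We also determine the critical moment-matching parameter to leading order, averaged over ranges of rows far from the edges of the line. Its total excess over the source parameter is asymptotic to $\frac12\log\log n$ per column.

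## 1 Introduction

The Ising model is the simplest Markov random field (MRF) used to model bilevel images. Its pixels take the values $\pm1$, and each pair of neighbors contributes a factor $e^{\beta x_ux_v}$ to the probability of an image. Since exact Belief Propagation is intractable on a large grid, it cannot supply an arithmetic coder with the true coding distributions.

Reduced Cutset Coding (RCC), due to Reyes and Neuhoff [1, 2], avoids this by dividing the image into alternating horizontal *lines* and *strips*. A line $B_n$, of $n$ rows and $N$ columns, is encoded as though it were an MRF on the subgraph that it induces. The best such *reduced MRF*, denoted $\tilde X_{B_n}$, has the same node and edge moments as the source. The strips are then encoded optimally given the lines. The cost of the reduced model is the *distribution redundancy*, which per column is
$$D_n=\lim_{N\to\infty}\frac1N D(X_{B_n}\,\|\,\tilde X_{B_n}).$$
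In [2] the moment-matching parameter is estimated numerically. The divergence is conjectured there to decrease with $n$, partly because it vanishes when the line is the whole image.

We ask a different question. When the image is much higher than the line, what does moment matching do to a wide line, and how much remains to be gained by widening it?

One might expect the reduced MRF to adjust a few rows near each edge, to make up for the missing neighbors, and to leave the interior alone. We show that this is correct when $\beta$ differs from the critical value $\beta_c=\frac12\log(1+\sqrt2)$. The adjustment then decays exponentially with depth, and $D_n$ converges exponentially to a limit. The limit is positive for every $\beta>0$.

At $\beta_c$ the adjustment extends through the whole line. Number the layers of edges $j=1,\dots,2n-1$ from the top, alternately horizontal and vertical. Let $\theta^*_j$ be the moment-matching parameter of layer $j$ on an infinitely long line. We show that for $1\ll j\le n$, on average over ranges of layers of length comparable to $j$,
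$$\theta_j^*-\beta_c\approx\frac1{4\log j}\cdot\frac{\pi}{2n\sin(\pi j/2n)}.\tag{1}$$
Theorem 5.1 gives the precise statement. From the estimates behind it we deduce our main result, Theorem 6.1:
$$D_n=D_\infty+\frac{\pi}{48n}+O\Big(\frac1{n\log n}\Big).\tag{2}$$

The term $\pi/48n$ is known in the free energy of a *homogeneous* critical strip [4]. Conformal invariance explains it as $\pi/24n$ times the central charge [5, 6], and Giuliani and Mastropietro [7] proved the periodic analogue for weak translation-invariant perturbations of the Ising model. These results do not give (2). Here the $2n-1$ parameters are defined only implicitly, they depend on $n$, and their total deviation from $\beta_c$ diverges. Moreover, deviations of order $1/j$ can change the boundary critical behavior [8], and (1) is smaller than this by only a logarithm.

The sine in (1) is the familiar energy profile of a strip with free boundary; compare [9]. The logarithm reflects Onsager's divergence of the specific heat. Layered Ising models with *prescribed* parameters are studied in [10, 11], and [3] gives further numerical results on RCC. We know of no earlier asymptotic solution of the moment-matching problem.

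Section 2 gives background, and Section 3 establishes the basic properties of $\theta^*$. Section 4 treats noncritical sources. Sections 5 and 6 prove (1) and (2), and Section 7 returns to coding.

## 2 Background

Logarithms are natural. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\beta$ unless stated otherwise, and may change from line to line.

### 2.1 The Ising Source and Reduced MRFs

Let $X$ be the infinite-volume limit on $\mathbb Z^2$ of the free-boundary Ising models with edge parameter $\beta>0$ and node parameter $0$. Let $\mu\in(0,1)$ be its edge moment and $h$ its entropy per site. We use standard facts from [12]: the limit exists along every exhausting sequence of regions, it satisfies the FKG inequality, and $h+2\beta\mu$ is the limiting log-partition function per site. By Onsager's formula [13],
$$h=\tfrac12\log(2\sinh2\beta)+\frac1{2\pi}\int_0^\pi\Gamma(k)\,dk-2\beta\mu,\qquad \cosh\Gamma=\cosh2\beta\coth2\beta-\cos k.\tag{3}$$
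At $\beta_c$ we have $\sinh 2\beta_c=1$ and $\mu=1/\sqrt2$.

A reduced MRF on $B_n$ is an Ising model on the induced subgraph, with an arbitrary real parameter for each node and edge. The moment-matching one, $\tilde X_{B_n}$, minimizes the cross entropy with $X_{B_n}$, and the minimum is $H(\tilde X_{B_n})$. It also has the largest entropy among all distributions with node moments $0$ and edge moments $\mu$ [1, 2].

### 2.2 Layered Parameters and Transfer Matrices

Layer $2i-1$ consists of the edges within row $i$, and layer $2i$ of the edges between rows $i$ and $i+1$. Given $\theta\in\mathbb R^{2n-1}$, assign the parameter $\theta_j$ to each edge of layer $j$ and $0$ to each node. Call $\theta$ *symmetric* if $\theta_j=\theta_{2n-j}$ for all $j$.

As $N\to\infty$, the columns form a stationary Markov chain $Y$. The log-partition function per column tends to a smooth convex function $f_n(\theta)$, the logarithm of a Perron eigenvalue. The edge moment of $Y$ in layer $j$ is $\partial_jf_n$, and the entropy rate of $Y$ is $f_n-\sum_j\theta_j\partial_jf_n$. The cross entropy per column with the source is
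$$\Psi_n(\theta)=f_n(\theta)-\mu\sum_j\theta_j .$$

For positive $\theta$ there is a classical formula for $f_n$. Put
$$a_j=2\theta_j\quad(j\text{ odd}),\qquad a_j=-\log\tanh\theta_j\quad(j\text{ even}).$$
For $0<k<\pi$ let $s=\sin(k/2)$. Let $\mathbf e_+,\mathbf e_-\in\mathbb R^2$ be unit vectors with inner product $s$, and let $\sigma_\pm=2\mathbf e_\pm\mathbf e_\pm^{T}-I$. Write $\sigma_j=\sigma_+$ for odd $j$ and $\sigma_j=\sigma_-$ for even $j$, and set
$$z_j=e^{a_j\sigma_j}\cdots e^{a_1\sigma_1}\mathbf e_-,\qquad P(k)=\langle\mathbf e_-,z_{2n-1}\rangle .$$
Then
$$f_n(\theta)=\log2+\tfrac12\sum_{j\text{ even}}\log(2\sinh2\theta_j)+\frac1{2\pi}\int_0^\pi\log P\,dk.\tag{4}$$

This is the fermionic reduction of [13], applied one layer at a time; compare [10]. To recall it, close the rows into cycles of even length $N$. The transfer matrix of layer $j$ is $e^{a_j\mathsf Z/2}$ for odd $j$ and $(2\sinh2\theta_j)^{N/2}e^{a_j\mathsf X/2}$ for even $j$. Here $\mathsf Z$ is multiplication by $\sum_lx_lx_{l+1}$, and $\mathsf X$ is the sum of the single-site flips. The Jordan–Wigner transformation identifies an invariant subspace with a tensor product of planes indexed by $k=\pi/N,3\pi/N,\dots,(N-1)\pi/N$. On it, $\mathsf Z=\sum_k2\sigma_+$ and $\mathsf X=\sum_k2\sigma_-$, and the all-ones boundary vector is $2^{N/2}\bigotimes_k\mathbf e_-$. Letting $N\to\infty$ gives (4).

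Let $\mathcal C$ be the cone of nonzero nonnegative combinations of $\mathbf e_+$ and $\mathbf e_-$. It is preserved by $e^{a\sigma_\pm}$ for $a\geq0$. Indeed, let $\mathbf e,\mathbf e'$ be the two vectors in either order, with reflections $\sigma,\sigma'$. Describe a vector of $\mathcal C$ by the $v\in[0,\infty]$ for which it is proportional to $\mathbf e+sv\,\mathbf e'$. Then
$$e^{a\sigma'}:\ v\mapsto e^{2a}(v+1)-1,\qquad e^{a\sigma}:\ v\mapsto\frac{v}{e^{2a}+s^2(e^{2a}-1)v}.\tag{5}$$
Checking on the generators shows that
$$|\langle z',\sigma_\pm z\rangle|\le\langle z',z\rangle\qquad(z,z'\in\mathcal C).\tag{6}$$
Hence $\varepsilon_j(k)=\partial\log P/\partial a_j$ lies in $[-1,1]$. With $\bar\varepsilon_j=\frac1\pi\int_0^\pi\varepsilon_j\,dk$, differentiating (4) gives
$$\partial_jf_n=\bar\varepsilon_j\quad(j\text{ odd}),\qquad \partial_jf_n=\cosh a_j-\bar\varepsilon_j\sinh a_j\quad(j\text{ even}).\tag{7}$$

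## 3 The Moment-matching Parameter $\theta^*$

We first show that the moment-matching model is ferromagnetic, so that (4) applies to it.

**Proposition 3.1.** *For every $\beta>0$ and $n\ge1$, the function $\Psi_n$ has a unique minimizer $\theta^*$. It is symmetric, all its edge moments equal $\mu$, and $0<\theta_j^*\le C$.*

**Lemma 3.2.** *On $[-b,b]^{2n-1}$ the Hessian of $\Psi_n$ is at least $cI$, where $c>0$ depends only on $b$.*

*Proof.* On a finite block, the second derivative of the log-partition function in direction $w$ is the variance of $T=\sum_{uv}w_{j(uv)}x_ux_v$, where $j(uv)$ is the layer of the edge $uv$. Color the sites as a checkerboard. Then
$$T=\sum_{u\text{ white}}x_u\ell_u,\qquad \ell_u=\sum_{v\sim u}w_{j(uv)}x_v.$$
Given the black sites, the white ones are independent with variances at least $c$. So $\operatorname{Var}T\ge c\sum_u\mathbb E\ell_u^2$. Every configuration of the neighbors of $u$ has probability at least $c$, so $\mathbb E\ell_u^2\ge c\sum_{v\sim u}w_{j(uv)}^2$. Thus $\operatorname{Var}T\ge c(N-1)|w|^2$, and strong convexity passes to the limit per column. $\square$

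*Proof of Proposition 3.1.* Since $f_n\ge\sum_j\theta_j$ and $\mu<1$, the function $\Psi_n$ attains a minimum over $[0,\infty)^{2n-1}$, say at $\theta^*$. There $\partial_jf_n\ge\mu$, with equality when $\theta^*_j>0$.

For even $j$, flipping all rows below layer $j$ shows that $f_n$ is even in $\theta_j$. Its derivative therefore vanishes at $\theta_j=0$, and so $\theta_j^*>0$.

For the odd layers, let $Q_{il}=\mathbb E[Y_{i,0}Y_{l,1}]$. The law of two adjacent columns has the form $\psi(x)\psi(y)\prod_ie^{\theta^*_{2i-1}x_iy_i}$. This is a positive semidefinite kernel, so $Q$ is positive semidefinite. Also $Q_{ii}\ge\mu$ for all $i$.

Suppose $\theta^*_{2i-1}=0$. Given the other rows, the pixels of row $i$ are then independent, with means $pY_{i-1,\cdot}+p'Y_{i+1,\cdot}$. Here $p,p'\ge0$ and $p+p'=\tanh(\theta^*_{2i-2}+\theta^*_{2i})<1$, a missing layer having parameter $0$. Therefore
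$$Q_{ii}=p^2Q_{i-1,i-1}+2pp'Q_{i-1,i+1}+p'^2Q_{i+1,i+1}<\max_lQ_{ll}.$$
So any row attaining the maximum has a positive parameter, and the maximum equals $\mu$. But then every row attains it.

Thus $\theta^*$ is positive and $\nabla\Psi_n(\theta^*)=0$. By Lemma 3.2 it is the unique minimizer over $\mathbb R^{2n-1}$, and hence it is symmetric.

It remains to bound $\theta^*$. Write $S_n=\min\Psi_n$. Appending an independent uniform row gives $S_n\le S_{n-1}+\log2$. For even $j$, keep only the configurations in which the two rows joined by layer $j$ agree. This gives $S_n\ge(1-\mu)\theta_j^*+S_{n-1}$, so $\theta^*_j\le b:=\log2/(1-\mu)$.

For odd $j$, let $F(t)$ be $f_n(\theta^*)$ with $\theta_j^*$ replaced by $t$. Deleting the adjacent vertical layers changes $F$ by at most $2b$, so $F(t)-F(0)\ge\log\cosh t-4b$. At $t=\theta_j^*$, convexity gives $F(t)-F(0)\le\mu t$. Hence $(1-\mu)\theta^*_j\le\log2+4b$. $\square$

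The next proposition reduces the study of $D_n$ to that of $S_n=\min\Psi_n$.

**Proposition 3.3.** *Let $H_n=\lim_N H(X_{B_n})/N$. For every $\beta>0$,*
$$D_n=S_n-H_1-(n-1)h,\qquad \inf_nD_n>0 .$$

*Proof.* Using $\theta^*$ as the coding parameter gives $H(\tilde X_{B_n})\le NS_n+o(N)$. The chain $Y$ with parameter $\theta^*$ has the source's moments and entropy rate $S_n$. So the maximum entropy property gives $H(\tilde X_{B_n})\ge H(Y_{B_n})\ge NS_n$. Hence $D_n=S_n-H_n$.

The identity $H_n=H_1+(n-1)h$ is known [14], and we recall a proof. The increments $H_{n+1}-H_n$ decrease to $h$, so it suffices to show that $H_2-H_1\le h$. Form a stationary Markov chain of $N$ rows of length $N$ in which consecutive rows have the law of $X_{B_2}$. Its edge moments are all $\mu$. By the Gibbs variational inequality,
$$(N-1)\big[H(X_{B_2})-H(X_{B_1})\big]+2N(N-1)\beta\mu\le\log Z_{N\times N},$$
where $Z_{N\times N}$ is the free-boundary partition function. Divide by $N^2$ and let $N\to\infty$.

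For positivity, select every third site $u$ of the top row, away from its ends. Let $\partial u$ be the set of neighbors of $u$ in $B_n$, and let $u'$ be the site two steps to its right. Under a reduced MRF, the selected pixels are independent given the others, and each depends only on its neighbors. The chain rule gives
$$D(X_{B_n}\|\tilde X_{B_n})\ge\sum_uI(X_u;X_{u'}\mid X_{\partial u}).$$
The summand is the same for all $u$ and all $n\ge2$, so it suffices to show that it is always positive.

Join $u$ to $u'$ by the path of five sites that passes through the row above $B_n$. Given all sites off this path, its ends have strictly positive covariance, and their conditional means are increasing functions of the conditioning. By the FKG inequality, $\operatorname{Cov}(X_u,X_{u'}\mid X_{\partial u})>0$. $\square$

From now on $\delta_j=\theta_j^*-\beta$. For $1\le L\le n$, the *truncation* $\theta^L$ is obtained from $\theta^*$ by resetting the layers $L\le j\le 2n-L$ to $\beta$. Lemma 3.2 and the Cauchy–Schwarz inequality give
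$$\mathcal E(L):=\sum_{j=L}^{2n-L}\delta_j^2\le C\sum_{j=L}^{2n-L}\big(\partial_j\Psi_n(\theta^L)\big)^2.\tag{8}$$
For $n'\ge L$, let $\theta^{L,n'}$ be the parameter of width $n'$ that has the same first and last $L-1$ entries as $\theta^*$, and equals $\beta$ in between.

## 4 Wide Lines away from Criticality

**Proposition 4.1.** *If $\beta\ne\beta_c$, then $|\delta_j|\le Ce^{-cj}$ for $j\le n$, and there is $D_\infty>0$ such that $|D_n-D_\infty|\le Ce^{-cn}$.*

Let $\bar a_+=2\beta$ and $\bar a_-=-\log\tanh\beta$. These differ because $\beta\neq\beta_c$. In (5), let $\mathbf e$ be whichever of $\mathbf e_\pm$ has the larger $\bar a_\pm$. The two maps in (5) have Lipschitz constants $e^{2a}$ and $e^{-2a}$. So when all parameters equal $\beta$, their composition contracts $[0,\infty)$ uniformly in $k$, and there is an attracting orbit $\bar v_j\le C$ of period two.

**Lemma 4.2.** *Let $\beta\neq\beta_c$, and let $\theta$ be positive and symmetric. Put $d_i=|\theta_i-\beta|$ and $d_0=d_{2n}=1$, and let $v_j$ describe $z_j$. Then*
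$$\int_0^\pi\min(1,|v_j-\bar v_j|)\,dk\le C\sum_{i=0}^je^{-c(j-i)}d_i,\qquad|\partial_j\Psi_n(\theta)|\le C\sum_{i=0}^{2n}e^{-c|j-i|}d_i .$$

*Proof.* Choose $0<\eta<\min(1,\beta/2)$ so that two consecutive maps still contract uniformly when both layers have $d_i\le\eta$. Let $b\le j$ be the last index with $d_b>\eta$. The first bound is trivial if $j<b+2$. Otherwise (5) gives $v_{b+2}\le Ck^{-2}$, and contraction gives
$$|v_j-\bar v_j|\le Ck^{-2}e^{-c(j-b)}+C\sum_{b<i\le j}e^{-c(j-i)}d_i .$$
The first bound follows, because $\int_0^\infty\min(1,x/k^2)\,dk=2\sqrt x$ and $d_b>\eta$.

Next, $\varepsilon_j=\langle z',\sigma_jz\rangle/\langle z',z\rangle$ with $z=z_j$ and $z'=z_{2n-1-j}$. In the coordinates $v,v'$ the denominator is $1+s^2(v+v'+vv')\geq 1$. So the ratio is Lipschitz on bounded sets, uniformly in $k$, and it is bounded by (6).

By (7) and the first bound, $\partial_jf_n(\theta)$ is within $C\sum_ie^{-c|j-i|}d_i$ of a number that depends only on the parity of $j$. (This is trivial if $d_j>\eta$.) Taking $\theta\equiv\beta$, $j\in\{n,n+1\}$ and $n\to\infty$ shows that this number is $\mu$. $\square$

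*Proof of Proposition 4.1.* Put $\delta_0=1$. By (8) and Lemma 4.2,
$$\mathcal E(L)\le C\sum_{i=0}^{L-1}e^{-c(L-i)}\delta_i^2.$$
Multiply by $e^{tL}$, where $0<t\le c/2$, and sum over $L\le n$. This gives
$$\sum_{j=1}^n\min(j,1/t)\,e^{tj}\delta_j^2\le C'\sum_{j=0}^ne^{tj}\delta_j^2,$$
with $C'$ independent of $t$. Fix $t\le 1/(2C')$. The terms with $j\ge1/t$ on the right are absorbed by the left, and the remaining terms are bounded by Proposition 3.1. Thus $\sum_{j\le n}e^{tj}\delta_j^2\le C$.

Now take $n$ large and $L=\lfloor n/2\rfloor$. Since $|\partial_j\Psi_n|\le2$, we have $\Psi_n(\theta^L)\le S_n+Ce^{-cn}$.

For $n'\in\{n-1,n\}$, passing from $\theta^{L,n'}$ to $\theta^{L,n'+1}$ multiplies $P$ by
$$\frac{\langle z',e^{\bar a_-\sigma_-}e^{\bar a_+\sigma_+}z\rangle}{\langle z',z\rangle},$$
where $z,z'$ are the vectors on the two sides of a cut after an even layer at the middle of the line. The logarithm of this ratio is bounded, by (6). It is uniformly Lipschitz on bounded sets of $(v,v')$, and it equals $\Gamma(k)$ on the periodic orbit. By Lemma 4.2, (3) and (4), the cross entropy increases by $h+O(e^{-cn})$.

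Hence $S_{n\pm1}\le S_n\pm h+Ce^{-cn}$. By Proposition 3.3, $|D_{n+1}-D_n|\le Ce^{-cn}$ and the limit is positive. $\square$

## 5 Moment Matching at Criticality

In this section and the next, $\beta=\beta_c$.

**Theorem 5.1.** *As $M\to\infty$, uniformly over $n\ge M$ and integer intervals $I\subset[M,\min(2M,n)]$,*
$$\sum_{j\in I}(\theta^*_j-\beta_c)=\frac1{4\log M}\Bigg(\sum_{j\in I}\frac{\pi}{2n\sin(\pi j/2n)}+o(1)\Bigg).$$
*Consequently, $\sum_{j=1}^{2n-1}(\theta_j^*-\beta_c)=(\tfrac12+o(1))\log\log n$ as $n\to\infty$.*

We first change coordinates. We then bound $\delta$ in mean square, use the moment-matching equations to gain a logarithm for its partial sums, and deduce that the interior of the line sees an almost free boundary.

### 5.1 Critical Coordinates

Now $\bar a_+=\bar a_-=\bar a=\log(1+\sqrt2)$. Put
$$\alpha_j=a_j-\bar a,\qquad m_j=(-1)^{j+1}\alpha_j,\qquad m(I)=\sum_{j\in I}m_j .$$
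Call layer $j$ *small* if $|\tanh\alpha_j|\le1/4$. Small layers satisfy $m_j=2\delta_j+O(\delta_j^2)$, and all others have $|\delta_j|\ge c$.

Let $\Sigma$ be the reflection that exchanges $\mathbf e_+$ and $\mathbf e_-$. Define
$$W=e^{\bar a\sigma_+/2}\,\Sigma\, e^{\bar a\sigma_+/2},\qquad u_1=W\mathbf e_+,\qquad u_{j+1}=We^{\alpha_j\sigma_+}u_j .$$
Since $\sigma_-=\Sigma\sigma_+\Sigma$, we have $u_j=e^{\bar a/2}e^{\bar a\sigma_+/2}\Sigma^{j-1}z_{j-1}$. For symmetric parameters,
$$P=e^{-\bar a}\langle u_{2n-j},e^{\alpha_j\sigma_+}u_j\rangle.\tag{9}$$

In coordinates with $\mathbf e_+=(1,0)$ and $\mathbf e_-=(s,\cos\frac k2)$,
$$W=\begin{pmatrix}(\sqrt2+1)s&\cos\frac k2\\ \cos\frac k2&-(\sqrt2-1)s\end{pmatrix}.$$
Its eigenvalues are $e^{\Gamma/2}$ and $-e^{-\Gamma/2}$, where $\sinh(\Gamma/2)=s$, in agreement with (3). In a suitable orthonormal eigenbasis,
$$\sigma_+=\begin{pmatrix}A&B\\B&-A\end{pmatrix},\qquad A=\frac{\sqrt2\,s}{\sqrt{1+s^2}},\qquad B=\frac{\cos(k/2)}{\sqrt{1+s^2}},$$
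and $\mathbf e_+$ is a positive multiple of $(1,\rho_0)$, where $\rho_0=B/(1+A)$. Put $q=e^{-\Gamma}$. We shall use
$$ck\le\Gamma=k+O(k^3),\qquad A=O(k),\qquad B=1-O(k^2),\qquad\rho_0=1-O(k),\qquad\frac1\pi\int_0^\pi A\,dk=\mu .$$

The vector $u_j$ lies in the cone spanned by $\mathbf e_+$ and $W\mathbf e_+$. It is therefore a positive multiple of $(1,(-1)^j\rho_j)$ for some $\rho_j=\rho_j(k)\in(-1,1)$. The number $\rho_j$ depends only on the layers before $j$. Matrix multiplication gives
$$\rho_{j+1}=q\,\frac{(1-A\tanh\alpha_j)\rho_j-B\tanh m_j}{1+A\tanh\alpha_j-B\rho_j\tanh m_j}.$$
Let $\varphi_V(x)=(x+\tanh V)/(1+x\tanh V)$. For small layers the recursion yields
$$\rho_{j+1}=q(\rho_j-Bm_j)+O(|m_j\rho_j|+m_j^2),\tag{10}$$
$$\rho_{j+1}=q\,\varphi_{-m_j}(\rho_j)+O(k|m_j|).\tag{11}$$
For every layer, small or not, $|\rho_{j+1}|\le q|\rho_j|+C|\delta_j|$. Hence, for $j\ge M$,
$$|\rho_j|\le q^{j-M}+C\sum_{i=M}^{j-1}q^{j-1-i}|\delta_i|.\tag{12}$$

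Next put $g_j=(-1)^j(\varepsilon_j-A)$, so that $|g_j|\le2$, and write $\rho_j'=\rho_{2n-j}$. By (9), if $\alpha_j$ alone were replaced by $0$, then $g_j$ would equal
$$g_j^0=\frac{B(\rho_j+\rho_j')-2(-1)^jA\rho_j\rho_j'}{1+\rho_j\rho_j'}.\tag{13}$$
In particular $|g_j^0|\le2$, and so $g^0_j=B(\rho_j+\rho_j')+O(|\rho_j\rho_j'|)$. Since $\partial\varepsilon_j/\partial a_j=1-\varepsilon_j^2$ and $1-A^2=B^2$, small layers satisfy
$$g_j=g_j^0+O(|m_j|),\qquad g_j=B(\rho_j+\rho_j')-B^2m_j+O(\rho_j^2+\rho_j'^2+m_j^2).\tag{14}$$

By (7), moment matching says that $\bar\varepsilon_j=\mu$ for odd $j$, and that $\bar\varepsilon_j=(\cosh a_j-\mu)/\sinh a_j$ for even $j$. The latter function of $a_j$ has value $\mu$ and derivative $0$ at $\bar a$. So at $\theta^*$ every small layer satisfies
$$\int_0^\pi g_j\,dk=O(m_j^2).\tag{15}$$

At the truncation $\theta^L$, the value $\rho_L$ is the same as at $\theta^*$, and each reset layer multiplies it by $q$. By (7) and (13), for $L\le j\le2n-L$,
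$$\partial_j\Psi_n(\theta^L)=-\frac1\pi\int_0^\pi\frac{B\rho_L(q^{j-L}+q^{2n-L-j})-2(-1)^jA\rho_L^2q^{2n-2L}}{1+\rho_L^2q^{2n-2L}}\,dk.\tag{16}$$
Below, $\rho_j$, $g_j$ and $m_j$ always refer to $\theta^*$.

### 5.2 A Mean Square Bound

The first lemma uses an iteration modeled on the hole-filling argument of elliptic regularity [15].

**Lemma 5.2.** *For $1\le M\le n$ we have $\mathcal E(M)\le C/M$. For $2\le M\le n$,*
$$\max_{M\le j\le2n-M+1}|\rho_j|\le\frac{C}{\sqrt{kM}},\qquad\sum_{j=M}^{2n-M}\rho_j^2\le\frac{C}{Mk^2}.\tag{17}$$

*Proof.* By (8), (16) and Hilbert's integral inequality,
$$\mathcal E(L)\le C\sum_{l\ge0}\Big(\int_0^\pi|\rho_L|q^l\,dk\Big)^2\le C\iint\frac{|\rho_L(k)\rho_L(k')|}{k+k'}\,dk\,dk'\le C\int_0^\pi\rho_L^2\,dk.$$
In particular $\mathcal E(1)\le C$. If $3M\le n$, then (12) and Young's convolution inequality give
$$\frac1M\sum_{L=2M}^{3M-1}\rho_L^2\le2q^{2M}+\frac{C\,\mathcal E(M)}{Mk^2}.$$
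Let $\kappa\ge1$. Use this bound for $k>\kappa/M$, and $|\rho_L|\le1$ for the other $k$. Since $\mathcal E$ is nonincreasing,
$$\mathcal E(3M)\le\frac{C\kappa}M+\frac C\kappa\,\mathcal E(M).$$
Fix $\kappa$ with $C/\kappa\le1/6$. Then $3M\mathcal E(3M)\le C+\frac12M\mathcal E(M)$. Iterating along powers of $3$ proves the first claim.

For (17), start (12) at $\lfloor M/2\rfloor$. The Cauchy–Schwarz inequality gives the first bound, and Young's inequality gives the second. $\square$

### 5.3 Partial Sums

By Lemma 5.2 there is a constant $M_0$ such that all layers $M_0\le j\le2n-M_0$ are small. We take $M_0$ odd and enlarge it when needed.

**Lemma 5.3.** *Let $M_0\le M\le n$, let $I\subset[M,\min(2M,n)]$ be an interval, and let $1\le\kappa\le M$. Then*
$$\big(2\log(M/\kappa)+O(1)\big)\,m(I)=\int_0^{\kappa/M}\sum_{j\in I}g_j\,dk+O(\kappa^{-1/2}).\tag{18}$$
*Consequently, there is a constant $C_1$ such that, for $M_0\le j\le j'\le n$,*
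$$|m([j,j'])|\le C_1\frac{\log(2j'/j)}{\log j}.\tag{19}$$

*Proof.* Let $k\ge1/M$, and sum (10) over $I$. By Lemma 5.2, the two end terms are $O((kM)^{-1/2})$, and the errors total $O(1/(kM))$. Hence
$$(1-q)\sum_{j\in I}\rho_j=-qB\,m(I)+O\big((kM)^{-1/2}\big).$$
Summing over the mirror image of $I$ gives the same formula for $\rho'_j$. By (14) and (17),
$$\sum_{j\in I}g_j=-B^2\,\frac{1+q}{1-q}\,m(I)+O\big(k^{-1}(kM)^{-1/2}\big).$$
Here $B^2(1+q)/(1-q)=2/k+O(1)$. Integrate over $[\kappa/M,\pi]$. By (15), the integral of the left side over all of $[0,\pi]$ is $O(1/M)$, so (18) follows.

For $\kappa=1$ the right side of (18) is bounded. So $|m(I)|\le C/\log M$ when $M_0$ is large. Dividing $[j,j']$ into dyadic pieces gives (19). $\square$

### 5.4 The Boundary Seen from the Interior

If no parameter were adjusted, $\rho_j$ would equal $\rho_0q^j$. The next lemma shows that this remains nearly true at $\theta^*$.

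**Lemma 5.4.** *For $M_0\le L\le n$ and $0<k<\pi$,*
$$|\rho_L-\rho_0q^L|\le\frac C{\log L},\qquad|\rho_{2n-L}-\rho_0q^{2n-L}|\le\frac{C\,(1+(kL)^{-1/2})}{\log L}.$$

*Proof.* The maps $\varphi_V$ of $[-1,1]$ satisfy $\varphi_V\circ\varphi_{V'}=\varphi_{V+V'}$. Each fixes $1$, has Lipschitz constant $e^{2|V|}$, and moves points by at most $|V|$. With $t=\tanh V$, direct calculation gives
$$\big|\varphi_{-V}(q\varphi_V(x))-qx\big|=\frac{(1-q)\,|t|\,|1+qx^2+(1+q)tx|}{(1+tx)(1-tq\varphi_V(x))}\le Ck|V|e^{4|V|}.\tag{20}$$

We treat the two bounds together. For the first, put $J=L$, $j_0=M_0$ and $r_j=L/j$. For the second, put $J=2n-L$, $j_0=n$ and $r_j=(2n-j)/L$. For $j_0\le j\le J$, let $V_j=m_j+\dots+m_{J-1}$.

By (19) and symmetry, $|V_j|$ is at most $C_1\log(2r_j)/\log j$ in the first case, and at most $C_1\log(2r_j)/\log L$ in the second. In the first case we also have $\log L\le(1+\log r_j)\log j$. Taking $\log M_0\ge16C_1$, we obtain in both cases
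$$e^{4|V_j|}\le(2r_j)^{1/4},\qquad|V_j|\le Cr_j^{1/4}/\log L .$$

Set $\hat\rho_j=\varphi_{-V_j}(\rho_j)$, so that $\hat\rho_J=\rho_J$ and $\varphi_{-m_j}(\rho_j)=\varphi_{V_{j+1}}(\hat\rho_j)$. By (11), (20) and $|m_j|\le|V_j|+|V_{j+1}|$,
$$\hat\rho_{j+1}=q\hat\rho_j+O\big(kr_j^{1/2}/\log L\big).$$
Iterating,
$$|\rho_J-\rho_0q^J|\le q^{J-j_0}|\hat\rho_{j_0}-\rho_0q^{j_0}|+\frac{C}{\log L}\;k\sum_{j=j_0}^{J-1}q^{J-j}r_j^{1/2}.\tag{21}$$

Consider the first case. Splitting the sum at $L/2$ shows that $k\sum_jq^{L-j}r_j^{1/2}\le C+CkLq^{L/2}\le C$. For the initial term, use (5) with $\mathbf e=\mathbf e_-$, starting from $v=0$. Even layers do not increase $v$, and odd layers have $a_j\le C$ by Proposition 3.1. So $z_{j_0-1}$ has $v\le C$.

As $j_0$ is odd, $u_{j_0}$ is proportional to $W\mathbf e_++e^{\bar a}sv\,\mathbf e_+$. Therefore $\rho_{j_0}=1-O(k)$, and $\hat\rho_{j_0}=1-O(kL^{1/8})$. The initial term of (21) is at most $Ckq^LL^{1/8}\le CL^{-7/8}$. This proves the first bound.

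In the second case $r_j=1+(J-j)/L$. The first bound, applied at $n$, gives
$$|\hat\rho_n-\rho_0q^n|\le|V_n|+C/\log n\le Cr_n^{1/2}/\log L.$$
Both $q^{J-n}r_n^{1/2}$ and $k\sum_jq^{J-j}r_j^{1/2}$ are at most $C(1+(kL)^{-1/2})$. So (21) gives the second bound. $\square$

*Proof of Theorem 5.1.* Fix $\kappa\ge1$ and let $M\to\infty$. Let $j\in I$ and $1/(\kappa M)\le k\le\kappa/M$. We have $q^l=e^{-kl}+O(k^2)$ uniformly in $l\geq 0$. So Lemma 5.4 gives, uniformly,
$$\rho_j=e^{-kj}+o(1),\qquad\rho'_j=e^{-k(2n-j)}+o(1).$$
Also $m_j=o(1)$ by Lemma 5.2. By (13) and (14),
$$g_j=\frac{\cosh k(n-j)}{\cosh kn}+o(1).$$
The ratio on the right is at most $2e^{-kM}$, and
$$\int_0^\infty\frac{\cosh k(n-j)}{\cosh kn}\,dk=\frac\pi{2n\sin(\pi j/2n)}.$$
The range $k<1/(\kappa M)$ contributes $O(1/\kappa)$ to (18). Since $m(I)=O(1/\log M)$, equation (18) becomes
$$2m(I)\log M=\sum_{j\in I}\frac\pi{2n\sin(\pi j/2n)}+O(\kappa^{-1/2})+o(1).$$
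As $\kappa$ is arbitrary and $m(I)=2\sum_{j\in I}\delta_j+O(1/M)$, the first claim follows.

For $I=[2^r,2^{r+1})\subset[1,n]$, the sum on the right is $\log2+O(2^{-r}+4^r/n^2)$. This block therefore contributes $(1+o(1)+O(4^r/n^2))/(4r)$ to $\sum_j\delta_j$. The first few blocks and the last incomplete one contribute $O(1)$. Summing over $r$, and doubling by symmetry, gives the second claim. $\square$

## 6 Distribution Redundancy at Criticality

**Theorem 6.1.** *For $\beta=\beta_c$ there is $D_\infty>0$ such that, for $n\ge2$,*
$$D_n=D_\infty+\frac\pi{48n}+O\Big(\frac1{n\log n}\Big).$$

We first show that the middle of the line can be reset to $\beta_c$ at negligible cost.

**Lemma 6.2.** *For all large $n$ there is an integer $L\in[n/4,n/3]$ such that $\Psi_n(\theta^L)\le S_n+C/(n\log n)$.*

*Proof.* For $L\in[n/4,n/3]$, put $\Delta_L(k)=\sum_{j=L}^{2n-L}\delta_jq^{j-L}$. By convexity,
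$$\Psi_n(\theta^L)-S_n\le-\sum_{j=L}^{2n-L}\delta_j\,\partial_j\Psi_n(\theta^L).$$
Insert (16) and use the symmetry of $\delta$. Lemma 5.2 gives $\sum_{j=L}^{2n-L}|\delta_j|\le C$, and $\int_0^\pi Aq^{2n-2L}dk\le Cn^{-2}$. Hence
$$\Psi_n(\theta^L)-S_n\le\frac2\pi\int_0^\pi|\rho_L\Delta_L|\,dk+\frac C{n^2}.$$
We split the integral at $k_0=(\log n)/n$.

By (19), Lemma 5.2 and symmetry, the sum of $\delta_j$ over any subinterval of $[n/4,7n/4]$ is $O(1/\log n)$. Summation by parts gives $|\Delta_L|\le C/\log n$. Lemma 5.4 gives $|\rho_L|\le q^L+C/\log n$. So the integral over $[0,k_0]$ is $O(1/(n\log n))$ for every $L$.

By Lemma 5.2 and Young's inequality, both $\sum_L\rho_L^2$ and $\sum_L\Delta_L^2$, taken over $L\in[n/4,n/3]$, are at most $C/(nk^2)$. The average of $|\rho_L\Delta_L|$ over these $L$ is therefore at most $C/(nk)^2$. So for some $L$, the integral over $[k_0,\pi]$ is at most $C/(n^2k_0)=C/(n\log n)$. $\square$

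*Proof of Theorem 6.1.* Let $n$ be large, take $L$ from Lemma 6.2, and let $n'\ge n/2$. For the parameter $\theta^{L,n'}$, equation (9) gives
$$P=e^{-\bar a}\langle u_L,W^{2n'-2L}u_L\rangle=e^{-\bar a}\,(u_L^{(1)})^2\,e^{(n'-L)\Gamma}\big(1+\rho_L^2q^{2n'-2L}\big),$$
where $u_L^{(1)}$ is the first coordinate of $u_L$ in the eigenbasis. By (3) and (4),
$$\Psi_{n'}(\theta^{L,n'})=K+n'h+\frac1{2\pi}\int_0^\pi\log\big(1+\rho_L^2q^{2n'-2L}\big)\,dk,$$
where $K$ depends on $n$ and $L$ but not on $n'$.

By Lemma 5.4, $\rho_L^2=\rho_0^2q^{2L}+O(1/\log n)$. Since $2n'-2L\ge n/3$, this error changes the integral by $O(1/(n\log n))$. Next,
$$|\rho_0^2q^{2n'}-e^{-2kn'}|\le C(k+n'k^3)e^{-ckn'},$$
and the integral of the right side is $O(n^{-2})$. Finally,
$$\frac1{2\pi}\int_0^\infty\log(1+e^{-2kn'})\,dk=\frac\pi{48n'},$$
and the part of this integral beyond $\pi$ is exponentially small. Thus
$$\Psi_{n'}(\theta^{L,n'})=K+n'h+\frac\pi{48n'}+O\Big(\frac1{n\log n}\Big).\tag{22}$$

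Put $y_n=S_n-nh-\pi/(48n)$. Taking $n'=n$ in (22) and using Lemma 6.2 gives $K\le y_n+C/(n\log n)$. Since $S_{n'}\le\Psi_{n'}(\theta^{L,n'})$, it follows that
$$y_{n'}\le y_n+\frac C{n\log n}\qquad(n'\ge n/2).$$
Exchanging the two widths gives $|y_{n'}-y_n|\le C/(n\log n)$ for $n\le n'\le2n$. Summing over successive doublings, we see that $y_n$ converges and lies within $C/(n\log n)$ of its limit. Proposition 3.3 now gives the theorem. $\square$

## 7 Concluding Remarks

For the zero-field Ising source, Proposition 3.3 expresses the rate per pixel of a line as
$$\frac{S_n}n=h+\frac{H_1-h+D_n}{n}.$$
The first correction to the entropy rate is of order $1/n$ at every temperature. The next is exponentially small when $\beta\ne\beta_c$, which includes the value $\beta=0.4$ simulated in [2]. At $\beta_c$ it is $\pi/(48n^2)$ nats per pixel.

With lines of width $n_L$ and strips of width $n_S$, the redundancy of RCC per pixel is at least $D_{n_L}/(n_L+n_S)\ge c/(n_L+n_S)$. A redundancy of $\epsilon$ therefore requires one of the two widths to be of order at least $1/\epsilon$, however quickly correlations decay.

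Theorem 6.1 also shows that at criticality $D_{n'}<D_n$ whenever $n$ is large and $n'\ge(1+C/\log n)\,n$. This is an asymptotic form of the conjecture in [2] for the critical source. Our estimates do not compare consecutive widths.

We have not shown that the error term in (2) is sharp, and we have proved (1) only after summation over layers. The proofs also depend on the fermionic formula (4). It would be interesting to know whether the central charge governs the distribution redundancy of other critical sources, such as the three-state Potts model.
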